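# Feedback Raises the Sample Complexity of Linear Factor Graphs with Weak Regulators from $n^{1/2}$ to $n^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor graphs describe a network of $n$ genes through a few latent factors that the genes regulate and respond to. We ask how many cells are needed to learn the causal graph among the factors, together with its effects, when regulators are too weak to be detected one at a time. We determine the answer up to constants for linear models with a fixed number $m$ of noisy factors, two unknown marker genes per factor, and bounded, nondegenerate parameters. If the graph is acyclic, $\Theta(n^{1/2})$ observational cells are necessary and sufficient. If feedback is allowed and parentless genes regulate every factor, the answer is $\Theta(n^{2/3})$. Below that size, no method can reliably tell activation from repression. Adding $m$ interventions with unknown targets brings the answer back to $\Theta(n^{1/2})$, provided that they shift the factors in independent directions. For fixed $m$, all three upper bounds are attained in polynomial time.

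**Keywords:** causal discovery, factor graph, sample complexity, feedback

## 1 Introduction

Regulatory networks involve thousands of genes, but much of their activity passes through a few programs. Factor directed acyclic graphs (f-DAGs) model this by routing every effect through a latent factor [1]. Gu et al. [2] extended them with intervention nodes, so that a drug with unknown targets acts on factors, and studied identifiability from population distributions. They list sample size and feedback loops among the issues that their work leaves open.

Sample size matters especially for factor graphs, because they are dense. When a factor sums the contributions of order $n$ genes, each weight is of order $n^{-1/2}$. In an acyclic Gaussian model, deleting such an edge changes the law of a cell by $O(1/n)$ in Kullback–Leibler divergence, so detecting it takes $\Omega(n)$ cells. Yet many scientific questions concern only the factors: which program drives which, how strongly, and which one a drug hits.

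We show that these questions can be answered with far fewer cells, and that acyclicity determines how many. The key idea is to pool the regulators without identifying any of them. In an acyclic graph, quadratic summaries of their effects suffice. Feedback hides part of each regulator's effect inside its own loadings, and recovering that part takes an instrument. Interventions supply a strong instrument. Observational data supply only a weak one, which leads to the exponent $2/3$.

**Contributions.** For linear models with marker genes and weak regulators (Section 2.2): (1) we learn acyclic factor-level models from $O(n^{1/2})$ cells, with overlapping modules and without faithfulness; (2) under further nondegeneracy conditions, we learn models with arbitrary cycles from $O(n^{2/3})$ observational cells, or from $O(n^{1/2})$ cells given $m$ suitable interventions with unknown targets; (3) we prove matching lower bounds; and (4) we recover the targets of mean-shifting interventions.

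**Table 1.** Cells needed to recover the factor-level graph and estimate its effects to a small constant error. Assumptions 1–6 hold, with fixed $m\ge2$ and $L\ge 20$, and with $\tau=n^{-2/5}$.

| Graph | Data | Cells | Theorems |
|---|---|---|---|
| Acyclic | Observational | $\Theta(n^{1/2})$ | 1, 4(a) |
| Feedback allowed | Observational | $\Theta(n^{2/3})$ | 2(a), 4(b) |
| Feedback allowed | Also $m$ spanning interventions | $\Theta(n^{1/2})$ | 2(b), 4(a) |

**Related Work.** The closest model is that of Squires et al. [3]. They treat linear acyclic graphs in which each gene has one latent parent, and prove consistency of an algorithm based on tetrad tests. Saulus et al. [4] identify the factor-level model of an f-DAG under anchor conditions, at the population level. Lee et al. [5] give finite-sample guarantees for latent acyclic models, using interventions and measurements that do not act on the factors. For fully observed graphs, known sample bounds grow with the number of parents, both without feedback [6] and with it [7].

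Several of our tools have precedents. The $\sqrt n$ threshold is familiar from dense signal detection [8] and from many weak instruments [9]. Exponents of the form $1-1/k$ arise when Kong and Valiant [10] estimate functionals of degree $k$. We use split-sample instruments [11] and cross-fitting [12]. Our marker condition adapts that of Bing et al. [13], and our search for markers is a variant of successive projection [14]. To our knowledge, the rates in Table 1 and the separation caused by feedback are new.

## 2 Methods

### 2.1 Definitions

A *factor graph* is a directed bipartite graph on $n$ genes and $m$ factors in which no gene is both a parent and a child of the same factor. It may contain cycles. Its *half-square factor graph* $H$ has an edge $f\to g$ when some child of $f$ is a parent of $g$. Write $\mathrm{out}(f)$ for the out-neighbors of $f$ in $H$, and note that $f\notin\mathrm{out}(f)$. Let $P_i$ be the parent set of gene $i$, and let $S_P=\{i:P_i=P\}$.

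Each cell is an independent draw from
$$X=VZ+\varepsilon,\qquad Z=U^\top X+\eta, \tag{1}$$
and only $X\in\mathbb R^n$ is observed. The $n\times m$ matrices $V$ and $U$ have rows $v_i$ and $u_i$. Their supports are the factor-to-gene and gene-to-factor edges. Put
$$A=U^\top V,\qquad B=I-A,\qquad T=B^{-1},$$
where $B$ is assumed invertible. Then $Z=AZ+U^\top\varepsilon+\eta$, so $A_{gf}$ is the direct effect of factor $f$ on factor $g$. Our goal is to learn $H$ and $A$.

Let $d_i=\operatorname{Var}\varepsilon_i$, $\Omega=\operatorname{Cov}\eta$, $\Sigma=\operatorname{Cov}Z$ and $\theta_i=\operatorname{Cov}(Z,\varepsilon_i)$. With $\varepsilon$ independent of $\eta$ and having independent coordinates, (1) gives $\theta_i=d_iTu_i$. Define
$$R_P=\sum_{i\in S_P}d_iu_iu_i^\top,\qquad \Gamma_P=\sum_{i\in S_P}\theta_i\theta_i^\top/d_i=TR_PT^\top .$$
Let $R_f$ and $\Gamma_f$ be their sums over all $P\ni f$. The *strength* of the edge $f\to g$ is $(R_f)_{gg}$. We have
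$$\Sigma-\sum_P\Gamma_P=T\Omega T^\top. \tag{2}$$

*Control* cells follow (1). An *intervention* $k$ replaces the equations of an unknown set of target factors by arbitrary mechanisms, subject to $\mathbb E^{(k)}Z_f^2\le L$ for all $f$. Let $\mu_k=\mathbb E^{(k)}Z$. The vector $B\mu_k$ vanishes off the targets. We call the intervention *mean-shifting* if $|(B\mu_k)_g|\ge1/L$ at each target $g$. We call $m$ interventions *spanning* if the matrix $[\mu_1,\dots,\mu_m]$ has least singular value at least $1/L$.

Variables are centered at their control means. If these are unknown, one can use differences of pairs of cells, which changes only constants.

### 2.2 Assumptions

The number $m$ and a constant $L\ge2$ are known. Constants $c,C>0$ depend only on $m$ and $L$ unless stated otherwise.

1. **Noise.** The $\varepsilon_i$ are centered, mutually independent and independent of $\eta$. Also $d_i\ge1/L$, $\mathbb E\varepsilon_i^4\le L$, $\mathbb EZ_f^4\le L$ and $I/L\preceq\Sigma\preceq LI$.
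2. **Markers.** We have $\|v_i\|_1\le1$, and each nonzero $|V_{if}|$ lies in $[1/L,1-1/L]\cup\{1\}$. Each factor has at least two *markers*, meaning genes with $v_i=\pm e_f$. Their identities are unknown.
3. **Weak regulation.** We have $|\theta_i|\le\tau$ for all $i$, and $\|\sum_{i\in S_P}\theta_iv_i^\top/d_i\|\le L$ for all $P$.
4. **Noisy factors.** $\Omega$ is diagonal, $\Omega\succeq I/L$ and $\|A\|\le L$.

The matrix in Assumption 3 is $T$ times the part of $A$ carried by $S_P$, so that condition excludes huge effects that cancel. We label and orient each factor by its lowest-indexed marker, which makes $A$ well defined.

For feedback we use two more conditions.

5. **Nondegeneracy.** Each $R_f$, restricted to $\mathrm{out}(f)$, is $\succeq I/L$. Each principal submatrix $(B\Sigma)_{PP}$ has least singular value at least $1/L$.
6. **Exogenous regulators.** $R_\emptyset\succeq I/L$.

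### 2.3 Estimation

We use four independent batches of $N$ control cells. Throughout,
$$N\le\min(n,\tau^{-2}). \tag{3}$$
This is the regime in which no single regulator stands out from the noise. Surplus cells can be discarded.

**Step 1: modules.** From the first batch, find two markers per factor and all the sets $P_i$ (Lemma 5). Let $Y,Y'\in\mathbb R^m$ collect the two markers, with signs chosen so that each equals $Z$ plus gene noise. Set these $2m$ genes aside.

**Step 2: pilot estimates.** Use the second batch. Let $\hat\Sigma$ be the Frobenius projection of the sample value of $\mathbb E[YY'^\top]$ onto the symmetric matrices between $I/L$ and $LI$. For $j\in S_P$, let $\hat v_j$ be supported on $P$ and equal there to $\hat\Sigma_{PP}^{-1}\hat{\mathbb E}[Y_PX_j]$, clipped to $[-1,1]$. Let $\hat d_j=\hat{\mathbb E}X_j^2-\hat v_j^\top\hat\Sigma\hat v_j$, clipped to $[1/L,L]$.

Write $x_P=(X_j/\hat d_j^{1/2})_{j\in S_P}$, and let $\hat V_P$ have rows $\hat v_j/\hat d_j^{1/2}$. Define
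$$\Pi_P=I-\Sigma_{\cdot P}\Sigma_{PP}^{-1}I_{P\cdot},$$
and define $\hat\Pi_P$ in the same way from $\hat\Sigma$. The kernel of $\Pi_P$ is $\Sigma\operatorname{span}(e_f:f\in P)$, and $\Pi_P$ fixes every vector that vanishes on $P$.

**Step 3: filtering.** On a fresh batch, compute
$$Q_P=\Phi_P\,\hat{\mathbb E}[x_PY^\top]\,\hat\Pi_P^\top,\qquad \Phi_P=\sqrt n\,\big(\sqrt n\,I+\hat V_P\hat V_P^\top\big)^{-1}. \tag{4}$$
The rows of $Q_P$ are very noisy estimates of $\Pi_P\theta_j/d_j^{1/2}$. The filter $\Phi_P$ removes an error shared by all genes, whose squared norm can reach $n/N$ and would swamp the signal.

**Step 4, acyclic case.** Repeat Step 3 on the last batch to get $Q_P'$. Let $\hat\Gamma_P$ be the symmetric part of $Q_P^\top Q'_P$.

**Step 4, feedback case.** On the last batch, form the scores $J_P=Q_P^\top x_P$. Each score is $\Lambda_PZ$ plus gene noise, for an unknown $m\times m$ matrix $\Lambda_P$. Set $\hat\Lambda_\emptyset=0$. For $P\neq\emptyset$, use one of two estimates:
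$$\hat\Lambda_P=\hat{\mathbb E}[J_PJ_\emptyset^\top]\,\hat{\mathbb E}[YJ_\emptyset^\top]^{-1}\qquad\text{or}\qquad \hat\Lambda_P=\bar J_P\,\bar Y^{-1}. \tag{5}$$
In the second, the columns of $\bar J_P$ and $\bar Y$ are sample means under $m$ spanning interventions. Finally, put $\hat G_P=\hat{\mathbb E}[J_PY^\top]-\hat\Lambda_P\hat\Sigma$.

### 2.4 Sample Complexity

**Theorem 1 (Acyclic graphs).** *Suppose that $H$ is acyclic, that Assumptions 1–4 and (3) hold, and that every edge of $H$ has strength at least a known $\rho\le1$. If $N\ge C\sqrt n/\rho$, then from $4N$ control cells one can, with probability at least $0.9$, recover all factor-to-gene edges, recover $H$, and find $\hat A$ with $\|\hat A-A\|\le C(\sqrt n/N)^{1/2}$.*

*Suppose instead that $Z_g=h_g(X_{\mathrm{pa}(g)},\eta_g)$ for arbitrary functions $h_g$ and arbitrarily dependent $\eta_g$. Assume acyclicity, Assumptions 1–3, (3), and $(\Gamma_f)_{gg}\ge\rho$ on each edge of the transitive reduction of $H$. Then the same sample size recovers the factor-to-gene edges and the ancestral relation of $H$.*

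*Proof sketch.* In an acyclic graph $\theta_j$ vanishes on $P_j$, so $\hat\Gamma_P$ estimates all of $\Gamma_P$. The diagonals of the $\Gamma_f$ give the order, and (2) then gives $A$. See Appendix A.3. ∎

**Theorem 2 (Feedback).** *Let $H$ be arbitrary, and suppose that Assumptions 1–5 and (3) hold. For each $\delta>0$ there is $C_\delta=C(m,L,\delta)$ with the following property. With probability at least $0.9$, one can recover all factor-to-gene edges, recover $H$, and find $\hat A$ with $\|\hat A-A\|\le\delta$, in either of two settings:*

*(a) Assumption 6 holds, $N\ge C_\delta n^{2/3}$, and there are $4N$ control cells.*

*(b) $N\ge C_\delta n^{1/2}$, and there are $4N$ control cells and $N$ cells from each of $m$ spanning interventions with unknown targets.*

*Proof sketch.* The matrix $\hat G_P$ estimates $\Pi_P\Gamma_P$. These matrices and $\Sigma$ determine $H$ and $A$. The two estimates in (5) have errors $n/N^{3/2}$ and $\sqrt n/N$ respectively. See Appendix A.4. ∎

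For fixed $m,L,\delta$, these estimators run in time polynomial in $n$.

**Corollary 3 (Unknown targets).** *In the linear settings of Theorems 1 and 2, take the constants large enough that $\|\hat A-A\|\le c$. Then, with probability at least $0.8$, the targets of any $n^{\mathcal I}$ mean-shifting interventions can be recovered from $C\log(2n^{\mathcal I})$ cells each.*

The next theorem shows that the exponents cannot be improved.

**Theorem 4 (Lower bounds).** *Let $m\ge2$, $L\ge20$ and $\tau\ge C\sqrt{\log n/n}$, and let $n$ be large. In each case below, every estimator errs with probability at least $1/3$ on some Gaussian model, even if it observes $Z$.*

*(a) Let $0<\rho\le1/8$, and consider acyclic models satisfying Assumptions 1–4 with edge strengths at least $\rho$. Given at most $c\min(\sqrt n/\rho,\,n)$ cells in total, one cannot decide whether $H$ is $1\to2$ or $2\to1$, the effect being $1/2$. This holds even with $m$ spanning, mean-shifting interventions, whose targets cannot be determined either. For $\rho=1/8$, the hard models also satisfy Assumptions 5 and 6.*

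*(b) Consider models satisfying Assumptions 1–6. Given at most $c\,n^{2/3}$ control cells, one cannot decide whether $A_{21}=1/2$ or $A_{21}=-1/2$.*

*Proof sketch.* We draw the regulatory weights at random. In (b), two feedback loops with opposite signs have essentially the same law of $Z$ and the same regression of $X$ on $Z$. They differ in the residual covariance along a few random directions, and the data locate those directions too poorly to reveal the difference. See Appendix B. ∎

## 3 Conclusion

Under our assumptions, the causal model among the factors can be learned well before individual regulators can be detected. Acyclicity and interventions are substitutes: either one gives the exponent $1/2$, and without both the exponent is $2/3$.

The results have several limitations. Gene responses are linear in the factors, and the method relies on the zeros of $V$ being exact. Strong individual regulators are excluded. The constants may grow exponentially with $m$, and $C_\delta$ comes from a compactness argument. The $n^{2/3}$ lower bound concerns the effects, and we do not claim it for $H$ alone. We report no experiments.

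## Appendix A. Proofs of the Upper Bounds

Put $\kappa=\sqrt n/N$. Under the hypotheses, $\kappa$ is small, $1/N\le\kappa$, $\tau\le N^{-1/2}$ and $n/N\ge1$. Assumption 1 gives $\mathbb E(x^\top\varepsilon)^4\le C|x|^4$. Bessel's inequality gives $\sum_i\theta_i\theta_i^\top/d_i\preceq\Sigma$, so $\sum_i|\theta_i|^2\le C$.

Bounds on random quantities hold outside events whose probabilities can be made as small as we wish by enlarging $C$. The number of such events depends only on $m$. Except in Lemma 5 and Corollary 3, they follow from Markov's inequality.

We also use the median-of-means bound [15]: from $N\ge C\log(1/\alpha)$ samples, a mean with variance $\sigma^2$ can be estimated to within $C\sigma\sqrt{\log(1/\alpha)/N}$ with probability $1-\alpha$.

### A.1 Finding the Modules

**Lemma 5.** *Under Assumptions 1–3, if $N\ge C\log n$ and $\tau\le c$, then Step 1 can be carried out correctly with probability at least $0.99$.*

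*Proof.* For $i\ne j$,
$$\operatorname{Cov}(X_i,X_j)=v_i^\top\Sigma v_j+v_i^\top\theta_j+v_j^\top\theta_i.$$
So median-of-means estimates $s_{ij}$ satisfy $|s_{ij}-v_i^\top\Sigma v_j|\le\delta_0$ for all $i\ne j$, where $\delta_0$ is as small a constant as we wish.

Suppose that we have chosen two lists $a,b$ of markers for a set $F_0$ of factors, with signs aligned. Among distinct unchosen genes $i,j$, maximize the absolute value of $s_{ij}-s_{ib}s_{ab}^{-1}s_{aj}$. This quantity is within $C\delta_0$ of $v_i^\top\Sigma'v_j$, where
$$\Sigma'=\Sigma-\Sigma_{\cdot F_0}\Sigma_{F_0F_0}^{-1}\Sigma_{F_0\cdot}.$$
The matrix $\Sigma'$ vanishes on $F_0$ and is $\succeq I/L$ on the complement. If $\sigma$ is its largest diagonal entry, its off-diagonal entries therefore have modulus at most $\sigma-1/L$. Hence
$$|v_i^\top\Sigma'v_j|\le\sigma-\frac1L+\frac1L\sum_{f\notin F_0}|V_{if}V_{jf}|.$$

Some unchosen pair of markers attains $\sigma$. So the maximizer satisfies $\sum_{f\notin F_0}|V_{if}V_{jf}|\ge1-C\delta_0>1-1/L$. By Assumption 2, $i$ and $j$ are then markers of one factor outside $F_0$. The sign of the maximized quantity gives their relative sign.

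After $m$ rounds, $s_{ab}^{-1}s_{ai}$ is within $C\delta_0<1/(2L)$ of $v_i$ for every unchosen $i$. Thresholding finds every $P_i$ and every marker. ∎

From now on $S_P$ excludes the $2m$ chosen markers. This changes $\Gamma_P$ by $O(1/N)$ and the matrix in Assumption 3 by $O(\tau)$.

### A.2 The Filter

Both $\mathbb E[YY'^\top]$ and $\mathbb E[YZ^\top]$ equal $\Sigma+O(\tau)$. For each remaining gene $j$,
$$\mathbb E[YX_j]=\Sigma v_j+O(\tau),\qquad \mathbb EX_j^2=v_j^\top\Sigma v_j+d_j+O(\tau).$$
So $\hat\Sigma$, each $\hat v_j$ and each $\hat d_j$ have mean squared error at most $C/N$. We condition on pilot estimates for which
$$\|\hat\Sigma-\Sigma\|\le \frac C{\sqrt N},\qquad \sum_j\big(|\hat v_j-v_j|^2+|\hat d_j-d_j|^2\big)\le\frac{Cn}N,\qquad \sum_j|\theta_j|^2|\hat d_j-d_j|\le\frac C{\sqrt N}.$$

Let $V_P$ and $\Theta_P$ have rows $v_j/\hat d_j^{1/2}$ and $\theta_j/\hat d_j^{1/2}$, and let $\tilde\varepsilon_P=(\varepsilon_j/\hat d_j^{1/2})_{j\in S_P}$. Then $x_P=V_PZ+\tilde\varepsilon_P$ and $\Lambda_P=Q_P^\top V_P$. Assumption 3 and Cauchy–Schwarz give
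$$\|\Theta_P^\top\Theta_P-\Gamma_P\|\le \frac{C}{\sqrt N},\qquad \|\hat V_P-V_P\|_F+\|\hat V_P^\top\Theta_P\|\le C\sqrt{n/N}. \tag{6}$$

**Lemma 6.** *For every $P$:*

*(i) for all $x\in\mathbb R^m$, with $y=\Theta_P\hat\Pi_P^\top x$, we have $\big|x^\top\hat\Gamma_Px-|y|^2\big|\le C\big(\sqrt\kappa\,|y||x|+\kappa|x|^2\big)$;*

*(ii) $\|Q_P\|_F+\|\Lambda_P\|\le C\sqrt{n/N}$ and $\|Q_P^\top\Theta_P-\Pi_P\Gamma_P\|\le C\sqrt\kappa$.*

*Proof.* We drop the subscript $P$ in this proof. Put $\Delta=\hat{\mathbb E}[ZY^\top]-\hat\Sigma$ and $\mathcal E=\hat{\mathbb E}[\tilde\varepsilon Y^\top]-\Theta$. Then $\mathbb E\|\Delta\|^2\le C/N$. The matrix $\mathcal E$ is centered, and the fourth-moment bounds give
$$\mathbb E\langle G,\mathcal E\rangle^2\le C\|G\|_F^2/N\quad\text{for every fixed matrix }G. \tag{7}$$
Each row of $V$ is supported on $P$, so $V\hat\Sigma\hat\Pi^\top=0$. Therefore
$$Q=\Phi\big(\Theta+\hat V\Delta+(V-\hat V)\Delta+\mathcal E\big)\hat\Pi^\top. \tag{8}$$
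The singular value decomposition of $\hat V$ shows that $\|\Phi\|\le1$ and
$$\|\Phi\hat V\|\le n^{1/4},\quad \|\hat V^\top\Phi\hat V\|\le n^{1/2},\quad \|(I-\Phi)\Theta\|\le n^{-1/4}\|\hat V^\top\Theta\|,\quad \|\hat V^\top\Phi\Theta\|\le\|\hat V^\top\Theta\|.$$

Write $Q=\Theta\hat\Pi^\top+\beta+\zeta$, where $\zeta=\Phi\mathcal E\hat\Pi^\top$. The matrix $\zeta$ is centered and satisfies (7), so $\mathbb E\|\zeta\|_F^2\le Cn/N$. The matrix $\beta$ has three terms, coming from $(I-\Phi)\Theta$, $\Phi\hat V\Delta$ and $\Phi(V-\hat V)\Delta$. By (6), their mean squared norms are $O(\kappa)$, $O(\kappa)$ and $O(\kappa^2)$. Thus $\mathbb E\|\beta\|_F^2\le C\kappa$.

(i) Let $\beta',\zeta'$ be the independent copies that come from $Q'$. Let $O$ be an orthonormal basis of the column space of $\Theta$, which has dimension at most $m$. By (7), $\mathbb E\|O^\top(\beta+\zeta)\|_F^2\le C\kappa$, and likewise for the copy. This bounds the cross terms in $x^\top Q^\top Q'x$ by $C\sqrt\kappa|y||x|$.

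For the remaining terms, $\mathbb E\|\beta^\top\beta'\|\le C\kappa$. Applying (7) conditionally on the other batch gives
$$\mathbb E\|\zeta^\top\beta'\|^2+\mathbb E\|\beta^\top\zeta'\|^2\le C\kappa/N\le C\kappa^2,\qquad \mathbb E\|\zeta^\top\zeta'\|^2\le Cn/N^2=C\kappa^2.$$

(ii) The bounds on $\|Q\|_F$ and $Q^\top\Theta$ follow from the decomposition of $Q$, from (6) and (7), and from $\|\hat\Pi-\Pi\|\le C/\sqrt N$.

For $\Lambda$, write $\Lambda^\top=\hat V^\top Q+(V-\hat V)^\top Q$. Multiplying (8) by $\hat V^\top$ gives four terms, of orders
$$\sqrt{n/N},\qquad \sqrt{n/N},\qquad n^{1/4}\kappa=\sqrt{\kappa n/N},\qquad n^{1/4}/\sqrt N=\sqrt\kappa.$$
Finally, $(V-\hat V)^\top(\Theta\hat\Pi^\top+\beta)=O(\sqrt{n/N})$ by (6), and $(V-\hat V)^\top\zeta=O(\kappa)$ by (7). ∎

### A.3 Proof of Theorem 1

By acyclicity, $\theta_{jg}=0$ unless $g$ is a descendant of gene $j$. In particular $\hat\Pi_{P_j}\theta_j=\theta_j$. Let $\hat\Gamma_f=\sum_{P\ni f}\hat\Gamma_P$. Apply Lemma 6(i) and the AM–GM inequality, and use $\hat d_j/d_j\in[L^{-2},L^2]$. For all unit vectors $x$,
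$$\frac{x^\top\Gamma_fx}{2L^2}-C\kappa\le x^\top\hat\Gamma_fx\le2L^2x^\top\Gamma_fx+C\kappa. \tag{9}$$
We take $\kappa\le c\rho$ and use the threshold $\rho/(8L^2)$.

*Order.* The entry $(\Gamma_f)_{gg}$ vanishes unless $g$ is a descendant of $f$. Suppose that $f\to g$ is in the transitive reduction of $H$. A child $j$ of $f$ then reaches $g$ through no other factor. In the linear model this gives $\theta_{jg}=d_jU_{jg}$, so $(\Gamma_f)_{gg}=(R_f)_{gg}\ge\rho$.

By (9), thresholding $(\hat\Gamma_f)_{gg}$ yields a graph with the same transitive closure as $H$. Only the last computation used linearity of the factor equations, and in the nonlinear statement its conclusion is assumed. This proves that statement.

*Effects.* Fix a topological order. Let $M=T\Omega T^\top$, whose eigenvalues lie in $[c,C]$. Since $\Omega$ is diagonal and $A$ is strictly lower triangular,
$$A_{g,<g}=M_{g,<g}M_{<g,<g}^{-1}.$$
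By (2), (6) and Lemma 6(i), $\hat\Sigma-\sum_P\hat\Gamma_P=M+O(\sqrt\kappa)$. Substituting this estimate gives $\|\hat A-A\|\le C\sqrt\kappa$.

*Edges.* Let $b_g$ and $\hat b_g$ be row $g$ of $B$ and of $I-\hat A$. Then $b_g^\top\Gamma_fb_g=(R_f)_{gg}$, so
$$(\hat b_g^\top\Gamma_f\hat b_g)^{1/2}=(R_f)_{gg}^{1/2}+O(\sqrt\kappa).$$
Since $|\hat b_g|\le C$, (9) shows that thresholding $\hat b_g^\top\hat\Gamma_f\hat b_g$ recovers $H$. ∎

### A.4 Proof of Theorem 2

**Estimating $G_P=\Pi_P\Gamma_P$.** Condition on the first three batches and on Lemma 6(ii). We have $J_P=\Lambda_PZ+Q_P^\top\tilde\varepsilon_P$, so $\mathbb E|J_P|^4\le C(n/N)^2$. Moreover,
$$\mathbb E[J_PY^\top]=\Lambda_P\,\mathbb E[ZY^\top]+Q_P^\top\Theta_P=\Lambda_P\hat\Sigma+G_P+O(\sqrt\kappa),$$
and the sampling error of $\hat{\mathbb E}[J_PY^\top]$ is $O(\kappa)$. Hence
$$\|\hat G_P-G_P\|\le C\big(\sqrt\kappa+\|\hat\Lambda_P-\Lambda_P\|\big).$$

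Note that $\Lambda_\emptyset=0$. For $P\ne\emptyset$, the residual $J_P-\Lambda_PY$ is a linear function of the noise of $S_P$ and of the markers. It is centered in every condition, and its fourth moment is $O((n/N)^2)$.

In setting (a), $J_\emptyset$ depends only on the noise of parentless genes, so it is independent of this residual. Thus
$$\hat{\mathbb E}[(J_P-\Lambda_PY)J_\emptyset^\top]=O(n/N^{3/2}).$$
Also $\hat{\mathbb E}[YJ_\emptyset^\top]=\Gamma_\emptyset+O(\sqrt\kappa)$, and $\Gamma_\emptyset\succeq cI$ by Assumptions 4 and 6. So $\|\hat\Lambda_P-\Lambda_P\|\le Cn/N^{3/2}$.

In setting (b), $\bar J_P-\Lambda_P\bar Y=O(\kappa)$ and $\bar Y=[\mu_1,\dots,\mu_m]+O(N^{-1/2})$. So $\|\hat\Lambda_P-\Lambda_P\|\le C\kappa$.

In both settings, a large $C_\delta$ makes the errors in $\Sigma$ and in all $G_P$ as small as we wish.

**Identification.** Let $\mathcal K$ be the set of tuples $(H,A,\Sigma,\Omega,(R_P)_P)$ such that:

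- $H$ has no loops, and $A_{gf}=0$ unless $f\to g$;
- each $R_P$ is positive semidefinite and supported on $\bigcap_{f\in P}\mathrm{out}(f)$, with no restriction on the support of $R_\emptyset$;
- $B\Sigma B^\top=\Omega+\sum_PR_P$ and $I/L\preceq\Sigma\preceq LI$;
- Assumptions 4 and 5 hold.

This set is compact, does not depend on $n$, and contains the true tuple. On it $B$ is invertible and the $G_P$ are continuous.

**Lemma 7.** *On $\mathcal K$, the matrices $\Sigma$ and $(G_P)_P$ determine $H$ and $A$.*

*Proof.* We first recover $\Gamma_P$. A vector in its range has the form $Tu$, where $u$ vanishes on $P$. If $\Pi_PTu=0$, then $Tu=\Sigma x$ for some $x$ supported on $P$. Then $(B\Sigma)_{PP}x_P=u_P=0$, so $x=0$. Thus $\Pi_P$ is injective on the range of $\Gamma_P$.

Write $\Gamma_P=WW^\top$ with $W$ of full column rank. Then $\Pi_PW$ also has full column rank, which gives
$$\Gamma_P=G_P^\top(G_P\Pi_P^\top)^+G_P.$$
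So every $\Gamma_f$ is determined, and by (2) so is $M=T\Omega T^\top$.

The columns of $T$ are orthogonal for the inner product defined by $M^{-1}$. By Assumption 5, the range of $\Gamma_f$ is spanned by the columns indexed by $\mathrm{out}(f)$. The orthogonal projector onto this range, for that inner product, is therefore
$$O_f=T\,I_{\mathrm{out}(f)}\,B,$$
where $I_S$ is the coordinate projector onto $S$. Each $O_f$ is thus determined.

For $\mathcal P\subseteq[m]$, let $\mathcal C$ be the set of factors whose parent set in $H$ is exactly $\mathcal P$. Then
$$\prod_{f\in\mathcal P}O_f\prod_{f\notin\mathcal P}(I-O_f)=T\,I_{\mathcal C}\,B.$$
The row space of this matrix is spanned by the rows $b_g$ of $B$ with $g\in\mathcal C$. Each such $b_g$ is supported on $\mathcal P\cup\{g\}$, has $g$-th entry $1$, and has $g\notin\mathcal P$.

Hence $\mathcal C$ is the support of the row space with $\mathcal P$ removed. Moreover, $b_g$ is the unique vector in the row space whose restriction to $\mathcal C$ is $e_g$. Ranging over $\mathcal P$ determines $H$ and $B$. ∎

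By compactness and Lemma 7, there is $\delta'>0$ with the following property. Two tuples whose moments $(\Sigma,(G_P)_P)$ differ by at most $\delta'$ have the same $H$, and their matrices $A$ differ by at most $\delta$.

Fix a finite subset of $\mathcal K$ whose moments form a $\delta'/4$-net of all attainable moments. Output its element closest to $(\hat\Sigma,(\hat G_P)_P)$. When the estimation error is at most $\delta'/4$, the output's moments are within $\delta'$ of the true ones. This proves Theorem 2. ∎

### A.5 Proof of Corollary 3

We have $\mathbb E^{(k)}Y=\mu_k$ and $|\mu_k|\le C$. Median-of-means estimates $\hat\mu_k$ are simultaneously accurate to any small constant. Thus $(I-\hat A)\hat\mu_k$ is within less than $1/(2L)$ of $B\mu_k$ in every coordinate, and thresholding recovers the targets. ∎

## Appendix B. Proofs of the Lower Bounds

We exhibit two priors whose data laws are within $0.2$ in total variation. Every test between them then errs with probability at least $0.4$ under one of them. Here $N$ denotes the total number of cells.

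We use the second-moment method, as in [8]. If $p_j$ is the density of $\mathcal N(0,I+\Delta_j)$ with $\|\Delta_j\|<1$, and $p_0$ is standard normal, a Gaussian integral gives
$$\int p_1p_2/p_0=\det(I-\Delta_1\Delta_2)^{-1/2}. \tag{10}$$
We also use that, for independent uniform unit vectors $q,q'\in\mathbb R^r$, the variable $\sqrt r\,q^\top q'$ is sub-Gaussian with an absolute constant.

### B.1 The Construction

All noise is Gaussian and $d_i=1$. Blocks contain $r+1=\lfloor n/(2m+4)\rfloor$ genes. Each factor has two markers with loading $1$ that regulate nothing. Each factor $g\ge3$ has $\Omega_{gg}=3/4$ and its own block of parentless regulators, with weights $1/(2\sqrt{r+1})$. These factors are independent of the rest and common to both priors, so we ignore them.

Take four more blocks $\mathcal B_1,\dots,\mathcal B_4$, and leave all remaining genes isolated. Draw independent uniform unit vectors $q_1,\dots,q_4$ from $\mathbf 1^\perp\cong\mathbb R^r$.

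A model is specified by a $2\times2$ matrix $A$ with zero diagonal, a $2\times4$ matrix $K$ with $K_{11}=K_{22}=0$, two scalars $\nu_1,\nu_2$, and $\Omega$. For $f,g\in\{1,2\}$, set
$$V_{\mathcal B_f,f}=\tfrac12\mathbf 1+\nu_fq_f,\qquad U_{\mathcal B_f,g}=K_{gf}q_f+\frac{2(A_{gf}-K_{gf}\nu_f)}{r+1}\mathbf 1.$$
The blocks $b=3,4$ are parentless, with $U_{\mathcal B_b,g}=K_{gb}q_b$. Then $U^\top V=A$.

With probability $1-o(1)$, all entries of the $q_b$ are $O(\sqrt{\log n/n})$. On this event, the assumptions claimed in Theorem 4 can be read off from the following facts:

- $B\Sigma B^\top=KK^\top+\Omega+O(1/r)$;
- $R_f\succeq K_{\cdot f}K_{\cdot f}^\top$ and $R_\emptyset=K_{\cdot3}K_{\cdot3}^\top+K_{\cdot4}K_{\cdot4}^\top$;
- the matrix in Assumption 3 for $P=\{f\}$ is $TAe_fe_f^\top$.

Conditioning on this event costs $o(1)$ in total variation, so we analyze the unconditioned priors.

Let $\xi=U^\top\varepsilon+\eta$, so that $Z=T\xi$. Put $\epsilon_b=q_b^\top\varepsilon_{\mathcal B_b}$. Then $\xi$ equals $K\epsilon+\eta$ plus a function of $\varepsilon$ with variance $O(1/r)$. Deleting this last term, while keeping $T$ and $V$, changes the law of $N$ cells by $O(N/r)$ in Kullback–Leibler divergence. Since $N\le cn$, we may work with this *reduced model*.

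In the reduced model, the markers and the block means are functions of $Z$ and independent noise, in the same way under both priors. It remains to consider $Z$ and the projections of the blocks onto $\mathbf 1^\perp$:
$$x_b=h_bq_b+(I-q_bq_b^\top)g_b\in\mathbb R^r. \tag{11}$$
Here the $g_b$ are independent standard normal vectors, $h_f=\nu_fZ_f+\epsilon_f$ for $f=1,2$, and $h_b=\epsilon_b$ for $b=3,4$.

### B.2 Proof of Theorem 4(a)

Take $\nu=0$, $A_{21}=1/2$ and $A_{12}=0$. Let $K_{21}=K_{13}=K_{24}=\sqrt\rho$, with all other entries zero, and let $\Omega=\operatorname{diag}(1-\rho,\ 3/4-2\rho)$. The second prior exchanges the roles of the two factors.

In both reduced models, $Z$ has unit variances and correlation $1/2$. Let $\mathbb P_0$ be the law under which $Z$ has this distribution and the $x_b$ are standard normal and independent of $Z$.

Under the first prior, given the $q_b$, the groups $(\xi_1,x_3)$, $(\xi_2,x_1,x_4)$ and $x_2$ are independent. Let $q_b'$ be independent copies of the $q_b$, and put $s_b=q_b^\top q_b'$. By (10), the $\chi^2$ divergence from $\mathbb P_0$ satisfies
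$$1+\chi^2=\mathbb E\,(1-\rho s_3)^{-N}\big(1-\tfrac43\rho(s_1+s_4)\big)^{-N}\le\mathbb E\,e^{3\rho N\sum_b|s_b|}\le1+\frac{C\rho N}{\sqrt r},$$
provided that $\rho N\le\sqrt r$. By symmetry, the same holds for the second prior. Both are therefore close to $\mathbb P_0$ when $N\le c\sqrt n/\rho$.

Let intervention $k$ add $B\mu_k$ to $\eta$, where $\mu_1=e_1+e_2/2$, $\mu_2=e_1/2+e_2$, and $\mu_g=e_g$ for $g\ge3$. These interventions are spanning and mean-shifting. Each translates $(X,Z)$ by $(V\mu_k,\mu_k)$, a fixed vector that is the same under both priors. So a treated cell is equivalent to a control cell.

The first two coordinates of $B\mu_1$ are $(1,0)$ under the first prior and $(3/4,1/2)$ under the second. The targets therefore differ. ∎

### B.3 Proof of Theorem 4(b)

For $a=\pm1/2$, take
$$B=\begin{pmatrix}1&a\\-a&1\end{pmatrix},\qquad K=\tfrac14\,[\,e_2\ \ e_1\ \ B\,],\qquad \Omega=\tfrac{71}{64}I,\qquad \nu_1=\tfrac a5,\qquad \nu_2=-\tfrac a5.$$
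Thus $A_{21}=a$. We have $KK^\top=\frac9{64}I$ and $KK^\top+\Omega=\frac54I=BB^\top$. So $Z\sim\mathcal N(0,I)$ in the reduced model.

The regression matrix of $\epsilon$ on $Z$ is $K^\top T^\top=\frac45K^\top B$. Consequently,
$$h\mid Z\sim\mathcal N\Big(\big(\tfrac15Z_2,\ \tfrac15Z_1,\ \tfrac14Z_1,\ \tfrac14Z_2\big),\ \Psi_a\Big),\qquad \Psi_a=I-\tfrac45K^\top K.$$
Only $\Psi_a$ depends on $a$, and $\|\Psi_a-I\|\le1/2$. We may assume that $N=\lfloor c\,n^{2/3}\rfloor$.

**Rotating the cells.** Condition on the $N\times2$ matrix of factor values. Its squared norm is at most $CN$, except on an event of small probability. Let $\mathbf Q$ be the $4r\times4$ block-diagonal matrix with blocks $q_b$. Given the $q_b$, the cells in (11) are independent Gaussians with common covariance $I+\Delta_q$, where
$$\Delta_q=\mathbf Q(\Psi_a-I)\mathbf Q^\top.$$

Apply an orthogonal transformation to the cells that makes the factor values vanish outside the first two cells. The last $N-2$ cells then have law $\mathcal N(0,I+\Delta_q)$. The first two give $r\times2$ matrices
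$$\mathbf Y_b=q_bt_b^\top+(I-q_bq_b^\top)\mathbf G_b.$$
Here the $\mathbf G_b$ are standard Gaussian, and $t=(t_b)_b$ is Gaussian and independent of the $q_b$ and $\mathbf G_b$. The mean of $t$ is $O(\sqrt N)$ and does not depend on $a$, and its covariance is bounded. Moreover,
$$\mathbf Y_b^\top\mathbf Y_b=t_bt_b^\top+\mathcal W_b, \tag{12}$$
where the $\mathcal W_b$ are independent $2\times2$ Wishart matrices with $r-1$ degrees of freedom, independent of $t$.

**The last $N-2$ cells.** Condition also on $(\mathbf Y,t)$. Since $\mathbf Y_b^\top q_b=t_b$, the projection of $q_b$ onto the column space of $\mathbf Y_b$ is
$$p_b=\mathbf Y_b(\mathbf Y_b^\top\mathbf Y_b)^{-1}t_b.$$
By (12), $|p_b|^2\le CN/r$ except on an event of small probability. By rotation invariance,
$$q_b=p_b+(1-|p_b|^2)^{1/2}q_b^\perp,$$
where the $q_b^\perp$ are independent and uniform on the unit spheres of the orthogonal complements of those column spaces.

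Let $q'$ be an independent draw from this conditional law, and put $s_b=q_b^\top q_b'$. Then
$$s_b^2\le2|p_b|^4+2\big(q_b^{\perp\top}q_b'^{\perp}\big)^2.$$
The nonzero eigenvalues of $\Delta_q\Delta_{q'}$ are those of the $4\times4$ matrix $\big((\Psi_a-I)\operatorname{diag}(s)\big)^2$. Their moduli are at most $\max_bs_b^2/4$. By (10), the $\chi^2$ divergence of these cells from standard normal noise satisfies
$$1+\chi^2=\mathbb E\det(I-\Delta_q\Delta_{q'})^{-(N-2)/2}\le\mathbb E\,e^{N\sum_bs_b^2}\le e^{CN^3/r^2}\,(1+CN/r).$$
This is close to $1$ when $c$ is small. Under either sign of $a$, we may therefore replace these cells by independent standard normal noise at a small cost in total variation.

**The first two cells.** The law of $(\mathbf Y_b)_b$ is invariant under separate rotations of the four blocks. The total variation between the two signs therefore equals that between the Gram matrices (12).

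Extended by zero, the Wishart density $p(w)\propto\det(w)^{(r-4)/2}e^{-\operatorname{tr}w/2}$ is continuously differentiable for large $r$. Its score is $\frac12\big((r-4)w^{-1}-I\big)$. By the first two moments of the inverse Wishart distribution, the score has expected norm $O(r^{-1/2})$. So translating $\mathcal W_b$ by a symmetric matrix $\Delta$ changes its law by at most $C\|\Delta\|/\sqrt r$ in total variation.

Couple the vectors $t$ and $t'$ for the two signs in any way. Their means agree, so $\mathbb E\|t_bt_b^\top-t_b't_b'^\top\|\le C\sqrt N$. The two laws of $\mathbf Y$ thus differ by $O(\sqrt{N/r})=o(1)$.

Adding these errors gives total variation at most $0.2$ when $c$ is small and $n$ is large. ∎

## References

[1] R. Lopez, J.-C. Hütter, J. Pritchard, A. Regev. Large-scale differentiable causal discovery of factor graphs. NeurIPS, 2022.

[2] Y. Gu, Y. Song, W. Qian, Y. Wang, J. Welch. Amortized Bayesian causal discovery of extended factor graphs. arXiv:2607.22934, 2026.

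[3] C. Squires, A. Yun, E. Nichani, R. Agrawal, C. Uhler. Causal structure discovery between clusters of nodes induced by latent factors. CLeaR, 2022.

[4] T. Saulus, S. Lacoste-Julien, D. Sridhar. Unsupervised causal abstractions discovery. arXiv:2606.19594, 2026.

[5] I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[6] M. Gao, W. M. Tai, B. Aragam. Optimal estimation of Gaussian DAG models. AISTATS, 2022.

[7] S. Oh, S. Han, G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.

[8] Y. Ingster, A. Tsybakov, N. Verzelen. Detection boundary in sparse regression. Electronic Journal of Statistics, 2010.

[9] J. Chao, N. Swanson. Consistent estimation with a large number of weak instruments. Econometrica, 2005.

[10] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.

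[11] J. Angrist, A. Krueger. Split-sample instrumental variables estimates of the return to schooling. Journal of Business & Economic Statistics, 1995.

[12] V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. Econometrics Journal, 2018.

[13] X. Bing, F. Bunea, Y. Ning, M. Wegkamp. Adaptive estimation in structured factor models with applications to overlapping clustering. Annals of Statistics, 2020.

[14] N. Gillis, S. Vavasis. Fast and robust recursive algorithms for separable nonnegative matrix factorization. IEEE TPAMI, 2014.

[15] G. Lugosi, S. Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. Foundations of Computational Mathematics, 2019.
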